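# Kaplansky's cofactors on the semidefinite cone and the limits of the matrix-tree theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the cone of $n\times n$ complex positive semidefinite matrices, $n\ge2$, consider the **Z**-transformation

$$L(X)=AX+XA^*-\sum_{a=1}^kB_aXB_a^*,\qquad A=\mathrm iH+\tfrac12\sum_{a=1}^kB_a^*B_a,$$

where $H$ is Hermitian. The linear game $(L,e)$ has value zero, and the adjugate of $L$ decides whether it is completely mixed. On the nonnegative orthant, the corresponding cofactors are sums over spanning trees. We show that they have no general analogue as sums of squares on the semidefinite cone. Let $\kappa(H,B)$ be the cofactor of $L$ belonging to a diagonal matrix unit. If a finite sum $S$ of squares of smooth functions satisfies $c\kappa\le S\le C\kappa$ near the origin, with $c>0$, then $C/c\ge\lfloor kn/(k+1)\rfloor!$. For $k\ge2$, $\kappa$ is a sum of squares if and only if $n=2$. We also give, in every dimension, a sum-of-squares formula for the adjugate of the Lyapunov transformation of $\mathrm iH+\frac12R^*R$. This yields a matrix-tree theorem, with an explicit multiplier, when the $B_a$ have rank one.

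*MSC:* 91A05, 15A15, 14P99, 81S22

*Keywords:* Completely mixed game, **Z**-transformation, Matrix-tree theorem, Sum of squares, Lindblad generator

## 1. Introduction

The starting point of this paper is Gowda's extension [6] of a theorem of Kaplansky [10] to self-dual cones. Let $K$ be a self-dual cone in a finite dimensional real inner product space $V$, let $e\in K^\circ$, and put $\Delta(e):=\{x\in K:\langle x,e\rangle=1\}$. A linear transformation $L$ on $V$ defines a zero-sum game $(L,e)$ with value

$$v(L,e):=\max_{x\in\Delta(e)}\min_{y\in\Delta(e)}\langle L(x),y\rangle;$$

see [7]. The game is *completely mixed* when all optimal strategies lie in $K^\circ$. By [6], a game of value zero has this property exactly when the adjugate $\operatorname{adj}L$ is a nonzero multiple of $\bar x\,\bar y^T$ with $\bar x,\bar y\in K^\circ$. The optimal strategies are then read off from the cofactors of $L$.

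On the nonnegative orthant, **Z**-matrices are a principal source of completely mixed games [16]. For a **Z**-matrix with zero column sums, the signs of the cofactors have a complete explanation. By Tutte's matrix-tree theorem [19], each cofactor is a sum, over spanning trees, of products of transition rates.

On the cone of complex positive semidefinite matrices, the counterparts of these matrices are the **Z**-transformations

$$L(X):=AX+XA^*-\sum_{a=1}^kB_aXB_a^*,\qquad A:=\mathrm iH+\tfrac12\sum_{a=1}^kB_a^*B_a. \tag{1}$$

Here $H$ is Hermitian and $B=(B_1,\dots,B_k)$ is any tuple of complex $n\times n$ matrices. The transformations $-L$ are exactly the generators of trace preserving quantum Markov semigroups [5,13], and the optimal strategies of the maximizing player are the stationary states, up to scaling. We study the cofactor

$$\kappa(H,B):=\det\big(\text{compression of }L\text{ to }\{X=X^*:X_{nn}=0\}\big), \tag{2}$$

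which is a nonnegative polynomial.

Transition rates are now squared moduli of entries of the $B_a$. In these variables, Tutte's formula is a sum of squares. Some such reading is necessary: the nonnegative quantities $-\langle L(X),Y\rangle$, for orthogonal $X,Y\in K$, do not depend on $H$, whereas $\kappa$ does. We therefore ask three questions:

(i) Is $\kappa$ a sum of squares, with terms indexed by trees or by anything else?

(ii) If not, does it help to allow smooth terms, a multiplicative error, or a nonvanishing multiplier?

(iii) For which transformations does a positive formula hold in every dimension?

Our main result concerns (i) and (ii). If smooth functions $\psi_j$ and a constant $c>0$ satisfy $c\kappa\le\sum|\psi_j|^2\le C\kappa$ near the origin, then

$$\frac Cc\ \ge\ \Big\lfloor\frac{kn}{k+1}\Big\rfloor!\,.$$

The right side is $(n-1)!$ when $k\ge n-1$. For $k\ge2$, the answer to (i) is yes for $n=2$ and no for every $n\ge3$. The obstruction is a forced symmetry: in any square lying below $\kappa$, certain leaves of a tree behave, to leading order in $H$, like identical bosons. Trees that $\kappa$ counts separately must then interfere.

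As for (iii), we show that the adjugate of the Lyapunov transformation of $\mathrm iH+\frac12R^*R$ is a sum of congruences with polynomial coefficients. From this we obtain a matrix-tree theorem, with an explicit multiplier, for arbitrary $H$ and rank one $B_a$.

The closest earlier work appears to be that of Rooney, Bloch, and Rangan [18]. They describe stationary states by trees whose weights depend on an eigenbasis of the state itself. The quantum matrix-tree theorem of Han [8] concerns a different problem, namely matrices with noncommuting entries. The leading part of $\kappa$ in $H$ is a tree sum multiplied by the discriminant of $H$. That discriminant is a sum of squares (Ilyushechkin [9]; see also [4,12]), so one might have expected a positive answer to (i).

## 2. Preliminaries

From now on, $n\ge2$, $k\ge1$, $V$ is the space of Hermitian $n\times n$ matrices with the trace inner product, and $K$ is its positive semidefinite cone. We write $X>0$ for $X\in K^\circ$, and $YU^T$ for the transformation $X\mapsto\langle X,U\rangle Y$. The Lyapunov transformation of $A$ is $L_A(X):=AX+XA^*$. Matrix units are denoted by $E_{pq}$. For $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, we put

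$$D(\lambda):=\prod_{i<j}(\lambda_j-\lambda_i),\qquad N:=\deg D=\frac{n(n-1)}2.$$

A *polynomial* in matrix variables is a complex polynomial in the real and imaginary parts of their entries. A *sum of squares* is a finite sum $\sum|\psi_j|^2$ with polynomial $\psi_j$, unless smooth $\psi_j$ are specified.

A *tree* on $\{1,\dots,n\}$ is a spanning tree whose arcs are directed toward one vertex, its *root*. If $i\to j$ is an arc, $j$ is the *parent* of $i$. The vertices after $i$ on its path to the root are its *ancestors*. A *leaf* is a vertex that no arc enters. Given complex weights $w_{i\to j}$, let

$$t_\rho(w):=\sum_{T\text{ with root }\rho}\ \prod_{(i\to j)\in T}w_{i\to j}.$$

The *Laplacian* of $w$ has $(j,i)$ entry $-w_{i\to j}$ for $j\ne i$, and zero column sums.

We collect the known results that will be used. Items (1) and (2) come from Theorem 1 and Corollary 1 of [6], item (3) from [5,13], and item (4) from [19].

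**Theorem 1.**

1. *If $L(x)=0=L^T(y)$ for some $x,y\in\Delta(e)$, then $v(L,e)=0$ and $(x,y)$ is an optimal pair.*
2. *When $v(L,e)=0$, the game is completely mixed if and only if $\operatorname{adj}L$ is a nonzero multiple of $\bar x\,\bar y^T$ for some $\bar x,\bar y>0$.*
3. *For $L$ as in (1) and $t\ge0$, $\exp(-tL)$ preserves the trace and maps $K$ into $K$.*
4. *Every column of the adjugate of the Laplacian of $w$ equals $(t_1(w),\dots,t_n(w))^T$.*

## 3. Some properties of the cofactor

We first relate $\kappa$ to the game.

**Theorem 2.** *Let $L$ be given by (1) and let $e>0$. Then $v(L,e)=0$, and there is a $P\in K$, polynomial in $(H,B)$, such that*

$$(\operatorname{adj}L)(X)=(\operatorname{tr}X)P,\qquad L(P)=0,\qquad\kappa=P_{nn}.$$

*The game is completely mixed if and only if $P>0$.*

**Proof.** By Theorem 1, item (3), the semigroup $\exp(-tL)$ is bounded. Hence, for $\varepsilon>0$, we have $\det(L+\varepsilon)>0$, and $(L+\varepsilon)^{-1}=\int_0^\infty\exp(-t(L+\varepsilon))\,dt$ maps $K$ into $K$. Letting $\varepsilon\to0$, we see that $\operatorname{adj}L$ maps $K$ into $K$. Any limit point of $\varepsilon(L+\varepsilon)^{-1}(I)$ is a nonzero element of $K\cap\ker L$. Since $L^T(I)=0$, the value is zero.

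If $L$ has rank $n^2-1$, its range consists of the traceless matrices, and $\operatorname{adj}L$ vanishes on them. Otherwise $\operatorname{adj}L=0$. In both cases the stated formulas hold with $P:=(\operatorname{adj}L)(E_{nn})$. The last assertion follows from Theorem 1, item (2). $\square$

As $\det L=0$, the formula for a rank one update of a determinant gives

$$\langle P,U\rangle=\det(L+YU^T)\qquad(U,Y\in V,\ \operatorname{tr}Y=1). \tag{3}$$

We also note that

$$\kappa(t^2H,tB)=t^{2(n^2-1)}\kappa(H,B). \tag{4}$$

**Theorem 3.** *If $n=2$, then $\kappa$ is a sum of squares for every $k$.*

**Proof.** Let $X=\begin{bmatrix}s&z\\ \bar z&0\end{bmatrix}$ with $s$ real, and let $B_a=\begin{bmatrix}\alpha_a&\beta_a\\ \gamma_a&\delta_a\end{bmatrix}$. Direct multiplication gives

$$\langle L(X),X\rangle=\sum_a\Big(|\gamma_as+(\delta_a-\alpha_a)\bar z|^2+|\gamma_az-\beta_a\bar z|^2\Big).$$

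So, in an orthonormal basis, the compression in (2) is a real $3\times3$ matrix $G^TG+Z$. Here $G$ and $Z$ have polynomial entries and $Z$ is skew-symmetric. Its determinant is $\det(G^TG)+\|G\nu\|^2$, where $\nu=(Z_{23},Z_{31},Z_{12})^T$. The first term is a sum of squares by the Cauchy–Binet formula. $\square$

Trees appear in every dimension when $H$ is large.

**Theorem 4.** *The limit $\kappa_\infty(H,B):=\lim_{t\to\infty}t^{-2N}\kappa(tH,B)$ exists. For unitary $g$ and real diagonal $\Lambda$,*

$$\kappa_\infty(g\Lambda g^*,gBg^*)=D(\lambda)^2\sum_{\rho=1}^n|g_{n\rho}|^2\,t_\rho(w),\qquad w_{i\to j}:=\sum_a|(B_a)_{ji}|^2. \tag{5}$$

**Proof.** After a unitary change of basis, (3) gives $\kappa(tg\Lambda g^*,gBg^*)=\det(L+YU^T)$. Here $L$ corresponds to $(t\Lambda,B)$, $Y=I/n$, and $U=g^*E_{nn}g$. The part of $L$ that depends on $t$ is $X\mapsto\mathrm it[\Lambda,X]$. It vanishes on the diagonal matrices and has determinant $t^{2N}D(\lambda)^2$ on their orthogonal complement.

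The limit is therefore $D(\lambda)^2$ times the determinant of the compression of $L+YU^T$ to the diagonal matrices. The compression of $L$ is the Laplacian of $w$, and $U_{\rho\rho}=|g_{n\rho}|^2$. Now apply Theorem 1, item (4). $\square$

## 4. The structure of amplitudes

We call a polynomial $\varphi(H,B)$ an *amplitude* if it is homogeneous of degree $N$ in $H$, homogeneous of degree $n-1$ in $B$ (for real scalars), and satisfies

$$|\varphi|^2\le C\kappa_\infty \tag{6}$$

for some constant $C$. In this section, we expand an amplitude over trees and find relations among its coefficients.

Let $W$ be the direct sum of $2k$ copies of $\mathbb C^{n\times n}$, with $GL_n(\mathbb C)$ acting by conjugation. Let $x^a_{i\to j}$ be $E_{ji}$ in summand $a$, and let $y^a_{i\to j}$ be $E_{ij}$ in summand $k+a$. Then

$$\mathbf B:=(B_1,\dots,B_k,B_1^*,\dots,B_k^*)=\sum_{a,i,j}\Big((B_a)_{ji}\,x^a_{i\to j}+\overline{(B_a)_{ji}}\,y^a_{i\to j}\Big).$$

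We regard these basis vectors as arcs with *type* $x$ or $y$ and *label* $a$. Let $\mathcal S$ be the $(n-1)$st symmetric power of $W$. Its monomials are directed multigraphs with $n-1$ arcs. The Lie algebra of $GL_n(\mathbb C)$ acts by derivations. These preserve labels, which we usually omit:

$$E_{pq}\cdot x_{i\to j}=\delta_{qj}\,x_{i\to p}-\delta_{pi}\,x_{q\to j},\qquad E_{pq}\cdot y_{i\to j}=\delta_{qi}\,y_{p\to j}-\delta_{pj}\,y_{i\to q}. \tag{7}$$

Fix an amplitude $\varphi$. We can write $\varphi(H,B)=F(H;\mathbf B^{n-1})$ in a unique way, where $F(H;Y)$ is a holomorphic polynomial in $H\in\mathbb C^{n\times n}$ and is linear in $Y\in\mathcal S$. By (5) and (6), $F(H;\cdot)=0$ whenever $H$ is Hermitian with a repeated eigenvalue. Since $F$ has degree $N$ in $H$, it follows that

$$F(g\Lambda g^{-1};g\cdot Y)=D(\lambda)\,c_Y(g) \tag{8}$$

for unitary $g$, with $c_Y(g)$ independent of $\lambda$. Fixing one $\lambda$ with $D(\lambda)\ne0$ defines $c_Y$ as a polynomial in the entries of $g$ and $g^{-1}$. By analytic continuation, (8) then holds for all $g\in GL_n(\mathbb C)$ and $\lambda\in\mathbb C^n$.

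We say that $Y$ is *null* if $c_Y\equiv0$. For a monomial $M$, the following hold:

- **(N1)** If $M$ is not a tree, then $M$ is null.
- **(N2)** If $M$ is a tree with root $\rho$, then $c_M(g)=0$ for every unitary $g$ with $g_{n\rho}=0$.

To see this, take $g$ unitary and let $B$ range over the tuples supported on the arcs of $M$. In both cases (5) vanishes, and hence so does $\varphi(g\Lambda g^*,gBg^*)$. As a polynomial in the entries of $B$ and their conjugates, this function has a positive multiple of $D(\lambda)c_M(g)$ among its coefficients.

**Theorem 5.** *Let $\varphi$ be an amplitude and let the monomial $M$ be a tree.*

(a) *If $M$ has arcs of both types, then $M$ is null.*

(b) *Suppose that $M=x^a_{i\to p}\,x^b_{j\to q}\,Z$ has only arcs of type $x$, that $i$ and $j$ are leaves, and that $p$ is an ancestor of $j$. Then $c_M=c_{\widetilde M}$, where $\widetilde M:=x^a_{j\to p}\,x^b_{i\to q}\,Z$. The same holds for type $y$.*

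**Proof.** Put $(\partial_{pq}f)(g):=\frac d{dt}f(g\exp(tE_{pq}))\big|_{t=0}$. These operators have the same commutation relations as the $E_{pq}$.

*Step 1: a second order relation.* Let $p\ne q$, $E:=E_{pq}$, and $h_t:=\exp(tE)=I+tE$. Then $h_t\Lambda h_t^{-1}=\Lambda+t(\lambda_q-\lambda_p)E$, so (8) gives

$$F\big(g(\Lambda+t(\lambda_q-\lambda_p)E)g^{-1};\,g\cdot Y\big)=D(\lambda)\,c_{h_{-t}\cdot Y}(gh_t).$$

On the left, the coefficient of $t^2$ is divisible by $(\lambda_q-\lambda_p)^2$. As $D(\lambda)$ is not, that coefficient must vanish. Thus

$$\partial_{pq}^2c_Y-2\,\partial_{pq}c_{E\cdot Y}+c_{E\cdot E\cdot Y}=0\qquad(Y\in\mathcal S). \tag{9}$$

(Divisibility arguments of this kind are familiar from restriction theorems for covariants [1,11].) The substitution $x\leftrightarrow y$, $E_{pq}\leftrightarrow-E_{qp}$ preserves the form of (7) and (9). So each step below has a mirror image in which the types are interchanged.

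*Step 2: a tree with consecutive arcs of different types is null.* Consider a tree $T=x_{i\to j}\,y_{j\to p}\,Z$. Take $E:=E_{ji}$ and $Y:=x_{j\to i}\,y_{j\to p}\,Z$. By (7),

$$E\cdot y_{j\to p}=0,\qquad E\cdot x_{j\to i}=x_{j\to j}-x_{i\to i},\qquad E\cdot E\cdot x_{j\to i}=-2x_{i\to j}.$$

Hence every monomial in $Y$, $E\cdot Y$, and $E\cdot E\cdot Y+2T$ has a loop or has two arcs leaving $j$. These monomials are null by (N1), and (9) gives $c_T=0$.

*Step 3: moving an arc.* Suppose that a tree $T$ contains a path from $i$ to $l\ne i$ made of arcs of type $x$. We claim that

$$\partial_{li}\,c_T=\sum_{T'}c_{T'}, \tag{10}$$

where $T'$ runs over the trees obtained from $T$ by redirecting to $l$ one arc of type $x$ that enters $i$.

Write $T=x_{i\to j}Z$, and take $E:=E_{li}$ and $Y:=x_{l\to j}Z$. Since $E\cdot x_{l\to j}=-x_{i\to j}$ and $E\cdot x_{i\to j}=0$,

$$E\cdot Y=-T+x_{l\to j}(E\cdot Z),\qquad E\cdot E\cdot Y=-2E\cdot T+x_{l\to j}(E\cdot E\cdot Z).$$

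The arcs on the path from $j$ to $l$ are annihilated by $E$. So $Y$, and every monomial in the two terms containing $x_{l\to j}$, has a cycle through $l$ (a loop if $j=l$). These are null, and (9) reduces to $\partial_{li}c_T=c_{E\cdot T}$.

By (7), $E\cdot T$ consists of the trees $T'$ and of terms of two other kinds. In the first kind, an arc leaving $l$ is made to leave $i$, which then has two outgoing arcs. In the second, an arc of type $y$ entering $l$ is made to enter $i$, where it is followed by $x_{i\to j}$. Both kinds are null, by (N1) and Step 2. This proves (10). In particular, $\partial_{li}c_T=0$ if $i$ is a leaf.

*Step 4: proof of (a).* Let $\rho$ be the root of $M$. By Step 2, we may assume that each path to $\rho$ has a single type. Then there is a leaf $i$ whose path has type $x$ and a leaf $j$ whose path has type $y$. Step 3 and its mirror image give

$$\partial_{\rho i}c_M=0=\partial_{j\rho}c_M. \tag{11}$$

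Put $\alpha(g):=g_{n\rho}$ and $\beta(g):=(g^{-1})_{\rho n}$, so that $\beta=\bar\alpha$ on the unitary group. We have

$$\partial_{j\rho}\alpha=g_{nj},\qquad\partial_{j\rho}\beta=0,\qquad\partial_{\rho i}\alpha=0,\qquad\partial_{\rho i}\beta=-(g^{-1})_{in}.$$

Choose a unitary $g_0$ whose last row is zero in position $\rho$ and nonzero in positions $i$ and $j$. Near $g_0$, the set $\Sigma:=\{\alpha=\beta=0\}$ is a complex submanifold of codimension two, and $\partial_{j\rho},\partial_{\rho i}$ span a complement to its tangent space.

The functions $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ belong to a real analytic coordinate system on the unitary group at $g_0$. Complexifying these coordinates, we deduce from (N2) that $c_M$ vanishes on $\Sigma$ near $g_0$. By (11), it then vanishes at all points $g(I+sE_{j\rho})(I+tE_{\rho i})$ with $g\in\Sigma$ near $g_0$ and $s,t\in\mathbb C$. These points fill a neighborhood of $g_0$. Hence $c_M\equiv0$.

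*Step 5: proof of (b).* Let $T:=x^a_{i\to j}\,x^b_{j\to q}\,Z$, which is a tree with $i$ as a leaf. By (10),

$$\partial_{pj}c_T=c_M,\qquad\partial_{ji}c_T=0,\qquad\partial_{pi}c_T=0.$$

Since $[E_{ji},E_{pj}]=-E_{pi}$, we obtain $\partial_{ji}c_M=0$.

Let the copy of $SL_2(\mathbb C)$ in positions $i,j$ act on functions of $g$ by right translation. The translates of $c_M$ span a finite dimensional representation. The diagonal subgroup fixes $M$, since $i$ and $j$ are leaves, and so it fixes $c_M$ by (8). A vector of weight zero annihilated by a root vector is invariant. Thus $c_M$ is fixed by this copy of $SL_2(\mathbb C)$.

Let $\sigma$ be its element that sends the $i$th unit vector to the $j$th, and the $j$th to minus the $i$th. Conjugation by $\sigma$ interchanges $\lambda_i$ and $\lambda_j$, so it changes the sign of $D(\lambda)$. Also, $\sigma\cdot M=-\widetilde M$. By (8),

$$c_M(g)=c_M(g\sigma)=-c_{\sigma\cdot M}(g)=c_{\widetilde M}(g).\qquad\square$$

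**Example.** Nonzero amplitudes exist. Fix row vectors $\xi_1,\dots,\xi_k$, and let $\varphi$ be the determinant with first row $(0,\dots,0,1)$ and remaining rows $\sum_a\xi_a[B_a,H^s]$, $1\le s\le n-1$. Factoring out a Vandermonde matrix and using Theorem 1, item (4), we get

$$\varphi(g\Lambda g^*,gBg^*)=\frac{D(\lambda)}{\det g}\sum_\rho g_{n\rho}\,t_\rho(w'),\qquad w'_{i\to j}:=\sum_a(\xi_ag)_j(B_a)_{ji}.$$

Inequality (6) follows from the Cauchy–Schwarz inequality. The coefficient $(\xi_ag)_j$ depends on the label and head of an arc but not on its tail, in agreement with Theorem 5.

## 5. A factorial bound for sums of squares

We now prove the main result. Throughout this section,

$$m:=\Big\lfloor\frac{kn}{k+1}\Big\rfloor.$$

**Theorem 6.** *Let $\psi_1,\dots,\psi_s$ be smooth complex functions of $(H,B)$ near the origin, and let $0<c\le C$. If*

$$c\,\kappa\le\sum_j|\psi_j|^2\le C\,\kappa \tag{12}$$

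*near the origin, then $C/c\ge m!$.*

**Proof.** By (4) and (12), $\psi_j(t^2H,tB)=O(t^{n^2-1})$ as $t\to0$. By Taylor's theorem, $t^{1-n^2}\psi_j(t^2H,tB)$ tends to a polynomial $\chi_j(H,B)$. This polynomial has weighted degree $n^2-1$, where $H$ has weight two and $B$ has weight one. The $\chi_j$ satisfy (12) everywhere.

By Theorem 4, $\chi_j$ has degree at most $N$ in $H$. Let $\varphi_j$ be its part of degree $N$. Then $\varphi_j$ has degree $n^2-1-2N=n-1$ in $B$, and

$$c\,\kappa_\infty\le\sum_j|\varphi_j|^2\le C\,\kappa_\infty. \tag{13}$$

In particular, each $\varphi_j$ is an amplitude.

We test (13) on the following data. Take $H=\Lambda$ with $D(\lambda)=1$, and put $(B_1)_{p+1,p}:=1$ for $m<p<n$. For $1\le i\le m$, let

$$v_i:=\big((B_a)_{pi}\big)_{1\le a\le k,\ m<p\le n}\in\mathbb C^d,\qquad d:=k(n-m),$$

be arbitrary. All other entries of $B$ are zero. Our choice of $m$ ensures that $d\ge m$.

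A tree supported on these arcs consists of the path $m+1\to\dots\to n$, with the leaves $1,\dots,m$ attached anywhere along it. By (5),

$$\kappa_\infty(\Lambda,B)=\|v_1\|^2\cdots\|v_m\|^2.$$

By Theorem 5(a), for $|\zeta|=1$ we have

$$\varphi_j(\Lambda,\zeta B)=\zeta^{n-1}f_j(v_1,\dots,v_m)+\overline{\zeta^{n-1}f'_j(v_1,\dots,v_m)},$$

where $f_j$ and $f'_j$ are complex multilinear forms. For any two of the leaves $1,\dots,m$, the parent of one is an ancestor of the other. Hence, by Theorem 5(b), these forms are symmetric. They are therefore linear functionals of $\operatorname{Sym}(v_1\otimes\dots\otimes v_m)$, where $\operatorname{Sym}$ is the orthogonal projection onto the symmetric tensors.

Averaging (13) over $\zeta$ gives

$$c\prod_i\|v_i\|^2\le\sum_j\big(|f_j|^2+|f'_j|^2\big)\le C\prod_i\|v_i\|^2.$$

Now apply one unitary matrix of order $d$ to all the $v_i$ and average over the unitary group. This group acts irreducibly on the symmetric tensors. By Schur's lemma, there is a constant $\theta$ such that

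$$c\prod_i\|v_i\|^2\le\theta\,\|\operatorname{Sym}(v_1\otimes\dots\otimes v_m)\|^2\le C\prod_i\|v_i\|^2.$$

Taking all $v_i$ equal to one unit vector gives $\theta\le C$. Taking the $v_i$ orthonormal gives $c\le\theta/m!$. $\square$

We have $m\ge2$ exactly when $n\ge4$, or when $n=3$ and $k\ge2$. Together with Theorem 3, this gives the following.

**Corollary 1.** *For $k\ge2$, the cofactor $\kappa$ is a sum of squares if and only if $n=2$. For $k=1$, it is not a sum of squares when $n\ge4$.*

By Artin's solution of Hilbert's seventeenth problem, some nonzero polynomial multiple of $\kappa$ is a sum of squares. For positive definite forms, a power of the squared norm is always a suitable multiplier [17]. No such multiplier works here.

**Corollary 2.** *Let $m\ge2$, and consider a point at which $H,B_1,\dots,B_k$ are all scalar matrices. Suppose that $\mu$ is continuous and that $\mu\kappa$ is a finite sum of squares of smooth functions near this point. Then $\mu$ vanishes at the point. In particular, neither*

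$$\Big(\|H\|^2+\sum_a\|B_a\|^2\Big)^s\kappa\qquad\text{nor}\qquad(\det L_A)^s\,\kappa$$

*is a sum of squares for any integer $s\ge0$.*

**Proof.** Let the point be $H=\eta I$, $B_a=\beta_aI$. The invertible affine substitution

$$B_a\mapsto B_a+\beta_aI,\qquad H\mapsto H+\eta I-\tfrac{\mathrm i}2\sum_a(\bar\beta_aB_a-\beta_aB_a^*)$$

leaves $L$ unchanged. So we may assume that the point is the origin. If $\mu(0)\ne0$, then $\mu(0)>0$, because $\kappa>0$ on a dense set. Hence (12) holds on a small neighborhood with $C/c<2$, contradicting Theorem 6. Finally, both displayed multipliers are nonzero when $B_1=I$ and the other matrices vanish. $\square$

The same bound applies to games of positive value, to discrete time, and to real symmetric matrices.

**Corollary 3.** *Let $f$ be one of the functions below. If a sum of squares $S$ satisfies $cf\le S\le Cf$ on the domain of $f$, with $c>0$, then $C/c\ge m!$.*

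(i) *$f(H,B,s)=\det(L+s^2L_{E_{nn}})$, where $s$ is real.*

(ii) *$f$ is the cofactor (2) of $X\mapsto X-\sum_{a=0}^kB_aXB_a^*$, on the set where $\sum_{a=0}^kB_a^*B_a=I$.*

(iii) *$f$ is the analogue of (2) on real symmetric matrices of order $2n$, with real $B_a$ and with a real skew-symmetric matrix in place of $\mathrm iH$.*

**Proof.** (i) By Theorem 2, $f=2s^2\kappa+O(s^4)$. Every term of $S$ vanishes at $s=0$. Divide by $2s^2$, let $s\to0$, and apply Theorem 6.

(ii) For small $(H,B)$, put $B_0:=\exp(-\mathrm iH)\big(I-\sum_{a\ge1}B_a^*B_a\big)^{1/2}$, which is a smooth function of $(H,B)$. At $(t^2H,tB)$, the transformation equals $t^2L+O(t^4)$. Thus $t^{-2(n^2-1)}f\to\kappa$. As in the first paragraph of the proof of Theorem 6, the terms of $S$ yield polynomials satisfying (12).

(iii) Identify $\mathbb R^{2n}$ with $\mathbb C^n$, let $J$ be multiplication by $\mathrm i$, and restrict to the complex data $(H+\eta I,B)$. The transformation is then a direct sum. On the symmetric matrices commuting with $J$, it is (1), independently of $\eta$. On those anticommuting with $J$, a space of dimension $n(n+1)$, its dependence on $\eta$ is through the term $X\mapsto2\eta JX$. Hence $(2\eta)^{-n(n+1)}f\to\kappa/2$ as $\eta\to\infty$. Taking the coefficient of $\eta^{n(n+1)/2}$ in each polynomial whose square occurs in $S$, we again obtain (12), after rescaling. $\square$

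**Remarks.** When the transformation in (i) is invertible, its inverse maps $K$ into $K$. By Theorems 2 and 8 of [6], its game is then completely mixed for every $e>0$, with value $f/\langle\operatorname{adj}(L+s^2L_{E_{nn}})(e),e\rangle$. So (i) concerns the numerator in Kaplansky's formula for the value.

Theorem 3 and Corollary 1 answer question (i) of the Introduction for every pair $(n,k)$ except $(3,1)$, which we leave open. We also do not know whether, for $n\ge3$, (12) can hold with any finite ratio $C/c$.

## 6. Some positive formulas

We turn to formulas valid in every dimension, beginning with Lyapunov transformations. The proof uses Hermite's stability matrix and its classical role as a reproducing kernel [2]. A related sum-of-squares property, for the Hermite matrices of real symmetric determinants, was found in [15]; see also [14].

**Theorem 7.** *Let $A=\mathrm iH+\frac12R^*R$, where $H$ is Hermitian and $R$ is a complex $r\times n$ matrix, $r\ge1$. Then $\det L_A$ is a sum of squares in $(H,R)$. Moreover, there are finitely many matrices $N_J$, polynomial in $(H,R)$, such that*

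$$(\operatorname{adj}L_A)(X)=\sum_JN_JXN_J^*\qquad(X\in V).$$

**Proof.** Put

$$p(z):=\det(z+A),\quad q(z):=\det(z-A^*),\quad G(z):=(z+A)^{-1}R^*,\quad\Theta(z):=I-RG(z).$$

From $A+A^*=R^*R$, we get $\det\Theta=q/p$ and

$$I-\Theta(w)^*\Theta(z)=(z+\bar w)\,G(w)^*G(z).$$

Let $\epsilon$ be a unit antisymmetric tensor in $(\mathbb C^r)^{\otimes r}$. Every $r\times r$ matrix $M$ satisfies

$$1-\det M=\sum_{i=1}^r\epsilon^*\big(M^{\otimes(i-1)}\otimes(I-M)\otimes I^{\otimes(r-i)}\big)\epsilon,$$

since the sum telescopes. Taking $M=\Theta(w)^*\Theta(z)$, we obtain

$$\Gamma(z,w):=\frac{p(z)\overline{p(w)}-q(z)\overline{q(w)}}{z+\bar w}=\sum_jh_j(z)\overline{h_j(w)}, \tag{14}$$

where the $h_j$ are the coordinates of the tensors $p\cdot\big(\Theta^{\otimes(i-1)}\otimes G\otimes I^{\otimes(r-i)}\big)\epsilon$.

Up to a constant, each $h_j$ is $p$ times a determinant whose rows are taken from $\Theta$, $G$, and $I$. Hence it has the form

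$$p(z)\det\big(M_0+M_1(z+A)^{-1}R^*\big)=\det\begin{bmatrix}z+A&-R^*\\ M_1&M_0\end{bmatrix},$$

with $M_0,M_1$ polynomial in $R$. So $h_j$ is a polynomial in $z$ and $(H,R)$. Its degree in $z$ is less than $n$, because the row taken from $G$ tends to zero at infinity. We identify such polynomials with their coefficient vectors in $\mathbb C^n$, and put $Q:=\sum_jh_jh_j^*$.

The remaining identities are polynomial. It is therefore enough to prove them on the nonempty open set where $A$ has distinct eigenvalues $\alpha_i$ with positive real parts. There,

$$\det L_A=\prod_{i,l}(\alpha_i+\bar\alpha_l)=\Big|\prod_iq(-\alpha_i)\Big|,\qquad\Gamma(-\alpha_i,-\alpha_l)=\frac{q(-\alpha_i)\overline{q(-\alpha_l)}}{\alpha_i+\bar\alpha_l}.$$

By (14), the matrix $[\Gamma(-\alpha_i,-\alpha_l)]$ has determinant $|D(\alpha)|^2\det Q$. By Cauchy's determinant formula, it has determinant $|D(\alpha)|^2\det L_A$. Thus $\det L_A=\det Q$, which is a sum of squares by the Cauchy–Binet formula.

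Give the polynomials of degree less than $n$ the norm

$$\|f\|_p^2:=\frac1{2\pi}\int_{-\infty}^\infty\Big|\frac{f(\mathrm iy)}{p(\mathrm iy)}\Big|^2dy.$$

We have $|p|=|q|$ on the imaginary axis, and the zeros of $p$ and $q$ lie in the left and right half-planes, respectively. For $\operatorname{Re}w>0$, Cauchy's integral formula gives

$$\langle f,\Gamma(\cdot,w)\rangle_p=\frac1{2\pi}\int_{-\infty}^\infty\Big(\frac{p(w)}{p(\mathrm iy)}-\frac{q(w)}{q(\mathrm iy)}\Big)\frac{f(\mathrm iy)}{w-\mathrm iy}\,dy=f(w).$$

In view of (14), this means that $\|f\|_p^2=f^*Q^{-1}f$.

For $b,u\in\mathbb C^n$, take $f(z):=u^*\operatorname{adj}(z+A)\,b$. By Plancherel's theorem,

$$u^*L_A^{-1}(bb^*)u=\int_0^\infty|u^*\exp(-tA)b|^2dt=\|f\|_p^2.$$

Multiplying by $\det L_A=\det Q$ and using the Cauchy–Binet formula, we get

$$u^*(\operatorname{adj}L_A)(bb^*)u=\det(Q+ff^*)-\det Q=\sum_J\big|\det[f,h_{j_1},\dots,h_{j_{n-1}}]\big|^2,$$

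where $J=\{j_1<\dots<j_{n-1}\}$. Each determinant on the right has the form $u^*N_Jb$, with $N_J$ polynomial in $(H,R)$. Since $u$ is arbitrary and the matrices $bb^*$ span $V$, the result follows. $\square$

When every $B_a$ has rank one, the successive jumps of the quantum process form a classical Markov chain; this is well known (see, e.g., [3]). Theorem 7 turns this observation into a polynomial tree formula, with trees on the set $\{1,\dots,k\}$.

**Theorem 8.** *In (1), let $H$ be arbitrary and let $B_a=b_au_a^*$ with $\|b_a\|=1$. Put*

$$X_a:=(\operatorname{adj}L_A)(b_ab_a^*),\qquad\omega_{a\to l}:=u_l^*X_au_l.$$

*Then*

$$(\det L_A)^{k-1}P=\sum_{a=1}^kt_a(\omega)\,X_a. \tag{15}$$

*The right side is a finite sum of terms $\psi\psi^*$, where each vector $\psi$ is polynomial in $H$ and the $b_a,u_a$. If $(L,e)$ is completely mixed, it is a positive multiple of the optimal strategy of the maximizing player.*

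**Proof.** Apply Theorem 7 with the $u_a^*$ as the rows of $R$. Then $X_a=\sum_J(N_Jb_a)(N_Jb_a)^*$ and $\omega_{a\to l}=\sum_J|u_l^*N_Jb_a|^2$. So the right side of (15) has the stated form.

To prove (15), we may assume by continuity that $L_A$ is invertible. Let $U,Y\in V$ with $\operatorname{tr}Y=1$, and define

$$M_{la}:=u_l^*L_A^{-1}(b_ab_a^*)u_l,\qquad y_l:=u_l^*L_A^{-1}(Y)u_l,\qquad z_a:=\langle L_A^{-1}(b_ab_a^*),U\rangle.$$

Since $L_A^T(I)=\sum_lu_lu_l^*$, the entries of $y$, and those of each column of $M$, add up to one. Thus $I-M$ is the Laplacian of $\omega/\det L_A$. Now $L+YU^T$ differs from $L_A$ by $k+1$ terms of rank at most one. By (3),

$$\langle P,U\rangle=\det L_A\cdot\det\begin{bmatrix}I-M&y\\-z^T&1+\langle L_A^{-1}(Y),U\rangle\end{bmatrix}=\det L_A\cdot z^T\operatorname{adj}(I-M)\,y.$$

Theorem 1, item (4), gives (15).

Finally, suppose that $\det L_A=0$. Then $A$ has an eigenvector $x$ whose eigenvalue lies on the imaginary axis. From $x^*(A+A^*)x=0$, we get $B_ax=0$ for all $a$, and so $L(xx^*)=0$. A multiple of $xx^*$ is then an optimal strategy on the boundary of $K$. Hence $\det L_A>0$ whenever the game is completely mixed, and the last assertion follows from Theorem 2. $\square$

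**Remarks.** The rank one assumption cannot simply be dropped. By Corollary 2, when $n\ge3$ and $k\ge2$, no power of $\det L_A$ turns $\kappa$ into a sum of squares in unrestricted $(H,B)$.
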